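# The Value of Cross-Sectional Information in the Accuracy–Smoothness Dilemma: a Sharp Three-Halves Law for M-SSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate Smooth Sign Accuracy criterion (M-SSA) maximizes the correlation of a predictor with its target subject to a holding time, the mean duration between sign changes. It uses leading indicators even when they cannot reduce the mean squared error (MSE). We determine how much they can add. Suppose that univariate smoothing of the MSE predictor reaches correlation $\cos\alpha$ at holding time $h$ and no longer. Then no collection of further series can extend the holding time, at the same correlation, beyond an explicit bound asymptotic to $(\tan\alpha/\pi)^{1/2}h^{3/2}$. An ARMA(2,1) target with one indicator attains the bound. More generally, we find the exact worst-case univariate frontier compatible with any given point of the multivariate frontier. We also obtain best possible bounds in terms of the strength of Granger causality and of the lead of the indicators.

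## 1 Introduction

The SSA criterion of Wildi (2024, 2026a) trades the accuracy of a linear predictor against its holding time (HT). Wildi (2026b) extends the criterion to several series, and Wildi (2026c) to integrated processes. One example in Wildi (2026b) stands out. The target is an observed series, so its MSE nowcast is exact and ignores all other data. Yet the M-SSA smoother relies heavily on a second, leading series. Cross-sectional information therefore has a value for smoothness that is separate from its value for MSE. How large can this value be? Equivalently, how much can be lost by first computing the MSE predictor and then smoothing it as a single series?

We answer with sharp, model-free bounds. At equal accuracy the ratio of the two holding times is unbounded, but the multivariate HT grows at most like the power $3/2$ of the univariate one. At equal HT (of at least three), a multivariate correlation $c$ guarantees a univariate correlation of $1-\sqrt{1-c^2}$, and for long holding times nothing better. A lead of $d$ periods multiplies long holding times by at most about $\sqrt{d+1}$. One-step forecast performance is a poor guide: the extremal indicator improves it by a vanishing fraction.

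Several ingredients are classical. Quadratic smoothing problems are solved by partial adjustment towards discounted forecasts (Whittle, 1963; Hansen and Sargent, 1980; Gârleanu and Pedersen, 2013). West (1988) showed that more information reduces the innovation variance of such a discounted sum. Our Theorem 3 rests on a quantitative form of his inequality, and uses Blaschke factors in the manner of Lippi and Reichlin (1994).

The closest worst-case result is due to Goel, Lin, Sun and Wierman (2019). They find the optimal competitive ratio of an online rule against a clairvoyant one, for a fixed weighted sum of tracking and movement costs. For quadratic costs their rule is exponential smoothing, which is also our tool. A ratio of weighted sums does not compare the rules at equal accuracy, and it lacks the variance normalization that defines a holding time. We know of no earlier bound on the gap between the SSA and M-SSA frontiers.

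Section 2 defines and computes the two frontiers. Section 3 derives the bounds and their extremal designs, Section 4 gives numerical illustrations, and Section 5 concludes.

## 2 Univariate and Multivariate Criteria

### 2.1 Two Information Sets

Let $\mathbf x_t$ be a zero-mean, stationary, purely non-deterministic process of any finite dimension. Let $\mathcal H$ be the closed linear span of the components of $\mathbf x_t$, $t\le0$, with inner product $\langle u,v\rangle=E[uv]$. Let $m\in\mathcal H$ be the MSE predictor of the target, assumed non-zero and scaled to unit variance. We call $(\mathbf x,m)$ a *design*. For $y\in\mathcal H$, the correlations of $y$ with the target and with $m$ differ by a constant factor. We therefore measure accuracy by $\operatorname{corr}(y,m)$.

Write $B$ for the backshift, $F=B^{-1}$ and $\Delta=1-B$, and identify $y$ with the process $y_t=F^ty$. Let $\mathcal U\subset\mathcal H$ be the closed span of $m_t$, $t\le0$. Denote the first-order autocorrelation (ACF) of $y$ by $\rho(y)$. Its HT is $\pi/\arccos\rho(y)$, which for Gaussian data is the mean duration between sign changes. For $|r|<1$ define
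$$
c_M(r)=\sup_{y\in\mathcal H,\ \rho(y)\ge r}\operatorname{corr}(y,m),\qquad 
c_U(r)=\sup_{y\in\mathcal U,\ \rho(y)\ge r}\operatorname{corr}(y,m).
$$
Thus $c_M$ is the smoothing branch of the M-SSA frontier, with unrestricted filter length, and $c_U$ is the frontier of SSA applied to the series $m_t$. If the target is an observed series, $c_U$ is its ordinary univariate frontier. For an acausal target, further series may also improve $m$ itself. That MSE gain is a separate effect and is not part of our comparison.

We use the functions
$$
Q(a,r)=1-2ar+a^2,\qquad \Gamma(a,r)=\frac{1-ar}{\sqrt{Q(a,r)}},\qquad T(u)=\frac{1-u}{1+u}.
$$
Note that $T(\cos2b)=\tan^2b$ and $T\big(\frac{u+v}{1+uv}\big)=T(u)T(v)$. For $0\le a<1$,
$$
\|(1-aB)y\|^2=\|(1-aF)y\|^2=(1-a)^2\|y\|^2+a\|\Delta y\|^2=Q(a,\rho(y))\|y\|^2, \tag{1}
$$
and $\operatorname{corr}(y,(1-aB)y)=\Gamma(a,\rho(y))$. Put $\omega(y)=\frac12\arccos\rho(y)$, which is half the angle between $y$ and $By$. The triangle inequality for angles gives
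$$
|\omega(y)-\omega(u)|\le\angle(y,u). \tag{2}
$$

### 2.2 Efficient Frontiers

Write $m=\boldsymbol\xi(B)\boldsymbol\epsilon$, where $\boldsymbol\epsilon_t$ is the orthonormalized innovation of $\mathbf x_t$ and $\boldsymbol\xi(z)$ is a row vector. Write $m=\psi(B)e$ for the univariate Wold decomposition, with $\|e\|=1$ and $\psi(0)>0$. Set
$$
W(a)=\|(1-aB)^{-1}m\|^2=\|(1-aF)^{-1}m\|^2 .
$$

**Proposition 1.** Let $(\mathcal K,c)$ be $(\mathcal H,c_M)$ or $(\mathcal U,c_U)$, and let $P$ be the projection onto $\mathcal K$.

1. The frontier is the value of a convex problem:
$$
c(r)=\max\{\langle y,m\rangle:\ y\in\mathcal K,\ \|y\|\le1,\ \|\Delta y\|^2\le2(1-r)\}. \tag{3}
$$
2. With $V(a)=\|P(1-aF)^{-1}m\|^2\le W(a)$,
$$
c(r)^2=\inf_{0\le a<1}Q(a,r)V(a). \tag{4}
$$
In the two cases,
$$
V_M(a)=W(a)-\frac{a^2|\boldsymbol\xi(a)|^2}{1-a^2},\qquad V_U(a)=W(a)-\frac{a^2\psi(a)^2}{1-a^2}. \tag{5}
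$$
3. The function $c$ equals one for $r\le\rho(m)$, and decreases continuously and strictly to zero on $[\rho(m),1)$. Moreover $c(\cos2b)>\sin b$.

**Proof**: The maximum in (3) exists by weak compactness, and it is at least $c(r)$. For the converse, take a standardized white noise whose present and past lie in $\mathcal K$. Let $u_N$ be the sum of its last $N$ values divided by $\sqrt N$. Then $\|u_N\|=1$, $\|\Delta u_N\|\to0$ and $u_N\to0$ weakly. For feasible $y$ and $0<s<1$, put $y_N=sy+(1-s^2\|y\|^2)^{1/2}u_N$. Then $\|y_N\|\to1$, $\langle y_N,m\rangle\to s\langle y,m\rangle$, and $\rho(y_N)>r$ for large $N$. Letting $s\to1$ proves (3). Since the last inequality is strict, filters of finite length give the same supremum.

For (4), put $g=P(1-aF)^{-1}m$. For $y\in\mathcal K$ we have $\langle y,m\rangle=\langle(1-aB)y,g\rangle$, so (1) gives $c(r)^2\le Q(a,r)V(a)$. Conversely, $y=0$ is strictly feasible in (3). Hence there are multipliers $\lambda,\mu\ge0$ with
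$$
c(r)=\sup_{y\in\mathcal K}\big\{\langle y,m\rangle+\lambda(1-\|y\|^2)+\mu(2(1-r)-\|\Delta y\|^2)\big\}.
$$
Replacing $\lambda$ by $\lambda+\varepsilon$ raises the supremum by at most $\varepsilon$. Write $(\lambda+\varepsilon,\mu)=\kappa((1-a)^2,a)$ with $\kappa>0$ and $0\le a<1$. As $1-aB$ maps $\mathcal K$ onto itself, the new supremum is
$$
V(a)/(4\kappa)+\kappa Q(a,r)\ge\sqrt{Q(a,r)V(a)}.
$$
This proves (4). The weight of $\boldsymbol\epsilon_j$, $j\ge1$, in $\sum_{k\ge0}a^km_k$ is $a^j\boldsymbol\xi(a)$. Removing these terms gives $V_M$, and $V_U$ follows in the same way.

By (3), $c$ is concave and non-decreasing in $\sqrt{1-r}$, and equals one exactly when $m$ is feasible. By (4), $\limsup_{r\to1}c(r)^2\le(1-a)^2W(a)$. This tends to zero as $a\to1$, because $m$ has a spectral density. Continuity and strict decrease follow from concavity. Finally, $\min\{1,\sin b/\sin\omega(m)\}\,m$ is feasible at $r=\cos2b$, and $\sin\omega(m)<1$. ∎

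For $0<c<1$ we can therefore define $h_U(c)$ and $h_M(c)$ as the holding times at which the two frontiers take the value $c$. Clearly $h_M(c)\ge h_U(c)$.

## 3 Solution

The first proposition gives a univariate guarantee. The second constructs designs for which it cannot be improved.

**Proposition 2.** Let $0<a<1$ and $|q|<1$. If $W(a)\ge1/Q(a,q)$, then $c_U(q)\ge\Gamma(a,q)$. If the first inequality is strict, so is the second. The bound is achieved by an exponential smoother $(1-\tilde aB)^{-1}m$ with $0\le\tilde a\le a$.

**Proof**: If $\rho(m)\ge q$, take $\tilde a=0$. Otherwise let $v^{(s)}=(1-sB)^{-1}m$. By (1), $W(a)\,Q(a,\rho(v^{(a)}))=1$, so the hypothesis says that $\rho(v^{(a)})\ge q$. By continuity, $\rho(v^{(\tilde a)})=q$ for some $\tilde a\le a$, with $\tilde a<a$ in the strict case. The correlation of $v^{(\tilde a)}$ with $m$ is $\Gamma(\tilde a,q)$. The claim follows because $\partial_a\Gamma(a,q)=-a(1-q^2)Q(a,q)^{-3/2}<0$. ∎

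**Proposition 3.** Let $0<a<1$ and $|q|,|r|<1$. Put $w=T(a)$ and $\tau=T(r)/T(q)$, and assume $w^2<\tau<1$. Define
$$
\zeta=\frac{\tau-w^2}{w(1-\tau)}>0,\qquad \phi=T(\zeta)\in(-1,1),\qquad \lambda=1-a-a\zeta(1-q). \tag{6}
$$
Let $v$ be the Gaussian AR(2) process of unit variance with coefficients $q(1-\phi)$ and $\phi$, so that $\rho(v)=q$. Consider the design
$$
m=\frac{(1-aB)v}{\sqrt{Q(a,q)}},\qquad y=(1-aF)^{-1}v,\qquad \mathbf x_t=(m_t,y_t)'. \tag{7}
$$

1. The indicator satisfies $\rho(y)=r$ and $\operatorname{corr}(y,m)=\sqrt{Q(a,r)/Q(a,q)}$.
2. If $\lambda\ge0$, then $c_U(q)=\Gamma(a,q)$.
3. If $\lambda=0$, then $c_U(\tilde q)\le\Gamma(a,q)\sqrt{(1-\tilde q)/(1-q)}$ for every $\tilde q$.

**Proof**: Since $v_t=y_t-ay_{t+1}$, the space $\mathcal H$ is spanned by $y_t$, $t\le1$. As $y$ has a rational spectral density, $\mathbf x_t$ is purely non-deterministic.

The Yule–Walker equations give
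$$
\langle y,v\rangle=\sum_{k\ge0}a^k\langle v_k,v_0\rangle=\frac{1+aq\phi}{1-aq(1-\phi)-a^2\phi}=\frac1{1-aS},\qquad S=\frac{q+a\phi}{1+aq\phi}.
$$
From $v=(1-aF)y$ we also have $\langle y,v\rangle=(1-a\rho(y))\|y\|^2$ and $Q(a,\rho(y))\|y\|^2=1$. Solving for $\rho(y)$ yields $\rho(y)=(a+S)/(1+aS)$. Therefore
$$
T(\rho(y))=T(a)\,T(q)\,T(a\phi).
$$
By (6), $T(a\phi)=(w+\zeta)/(1+w\zeta)=\tau/w$, so $\rho(y)=r$. Finally, $\|y\|^2=1/Q(a,r)$ and $\langle y,(1-aB)v\rangle=\|v\|^2=1$. This proves the first assertion.

The space $\mathcal U$ is spanned by $v_t$, $t\le0$, and the projection of $v_1$ onto it is $q(1-\phi)v_0+\phi v_{-1}$. Put $\mu=a/(1+\phi)>0$. Then $\mu(2-q(1-\phi))=1-\lambda$. Hence for every $u\in\mathcal U$,
$$
\lambda\langle u,v\rangle+\mu\langle\Delta u,\Delta v\rangle=\langle u,\ \lambda v_0+\mu(2v_0-v_{-1}-v_1)\rangle=\langle u,(1-aB)v\rangle .
$$
Let $\lambda\ge0$, and let $u$ be feasible in (3) at level $\tilde q$. By Cauchy–Schwarz the left side is at most $\lambda+2\mu\sqrt{(1-\tilde q)(1-q)}$. Equality holds for $u=v$ and $\tilde q=q$, where the correlation is $\Gamma(a,q)$. Both remaining assertions follow. ∎

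We can now state the main result.

**Theorem 1.** Let $c=\cos\alpha$ with $0<\alpha<\pi/2$. For an arbitrary design, put $b=\pi/(2h_U(c))$ and $q=\cos2b$.

1. This single point of the univariate frontier bounds the whole multivariate frontier: for every $r$,
$$
1-c_M(r)^2\ \ge\ 2(r-q)\,\frac{\sin\alpha\,\sin(\alpha+2b)}{\sin^22b}. \tag{8}
$$
2. At equal accuracy,
$$
\tan^2\frac{\pi}{2h_M(c)}\ \ge\ \tan^3b\ \frac{2-\tan\alpha\tan b}{\tan\alpha+2\tan b}. \tag{9}
$$
3. For every prescribed pair $(c,h_U)$ with $h_U\ge3$ and $\tan\alpha\tan b\le1/4$, a design of the form (7) gives equality in (9).
4. For fixed $c$ and $h\to\infty$,
$$
\max\{h_M(c):\ h_U(c)=h\}\ \sim\ \Big(\frac{\tan\alpha}{\pi}\Big)^{1/2}h^{3/2}.
$$

**Proof**: Assertion 3 of Proposition 1 gives $\alpha+b<\pi/2$. Hence $a=\sin\alpha/\sin(\alpha+2b)$ lies in $(0,1)$. The identity
$$
1-ae^{-2ib}=e^{i\alpha}\,\frac{\sin2b}{\sin(\alpha+2b)}
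$$
shows that $\Gamma(a,q)=c$ and $Q(a,q)=\sin^22b/\sin^2(\alpha+2b)$. Since $c_U(q)=c$, the strict form of Proposition 2 forces $W(a)\le1/Q(a,q)$. By (4),
$$
c_M(r)^2\le\frac{Q(a,r)}{Q(a,q)}=1-\frac{2a(r-q)}{Q(a,q)},
$$
which is (8). Setting $c_M(r)=c$ gives
$$
r\le r^*:=q+\frac{\sin\alpha\,\sin^22b}{2\sin(\alpha+2b)} .
$$
Write $A=\tan\alpha$ and $t=\tan b$, so that $At<1$. The Appendix shows that $T(r^*)=t^3(2-At)/(A+2t)$. This proves (9).

For the third assertion, apply Proposition 3 to $(a,q,r^*)$. The Appendix verifies that $w^2<\tau<1$, that
$$
\zeta=2+\frac{t(1+A^2)}{(A+t)(1-At)},
$$
and that $\lambda$ has the sign of $1-(1+\zeta)At$. The inequality $\zeta\le3$ is equivalent to $2At+t^2\le1$. This holds because $At\le1/4$ and $t^2\le1/3$. Thus $\lambda\ge0$, and $c_U(q)=c$. The indicator has ACF $r^*$ and correlation $\sqrt{Q(a,r^*)/Q(a,q)}=c$, so equality holds in (9).

As $b\to0$, the right side of (9) is asymptotic to $2b^3/A$. The last assertion follows. ∎

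**Remarks**: The proof bounds $V_M$ by $W$, so (8) and (9) also hold for two-sided filters, which see the entire future.

The design (7) has innovations of rank one, whereas Wildi (2026b) assumes full rank. Adding independent white noise to the indicator restores full rank and leaves $c_U$ unchanged. If the noise is small, it changes the ACF and the correlation of any fixed finite filter arbitrarily little. So (9) remains best possible among full-rank bivariate designs.

The next theorem solves the converse problem for all parameter values. By Proposition 1, every point $(r,c)=(\cos2\beta,\cos\alpha)$ of a frontier with $c<1$ satisfies $\alpha+\beta<\pi/2$.

**Theorem 2.** Let $r=\cos2\beta$ and $c=\cos\alpha$, with $\alpha,\beta>0$ and $p:=\alpha+\beta<\pi/2$. Let $\Phi(q)$ be the infimum of $c_U(q)$ over all designs with $c_M(r)\ge c$. Define $a_1\in(0,1)$ and $b_1\in(\beta,p)$ by
$$
T(a_1)^2=\tan\beta/\tan p,\qquad \tan^2b_1=\tan\beta\tan p .
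$$
For $a_1\le a<1$ put
$$
q(a)=1-\frac{1-r}{c^2}-\frac{(1-a)^2}{2a}\tan^2\alpha,\qquad\gamma(a)=\Gamma(a,q(a)).
$$
Then, for $q=\cos2b$ with $0<b<\pi/2$,
$$
\Phi(q)=\begin{cases}\displaystyle\max_{a_1\le a<1}\ \gamma(a)\min\Big\{1,\sqrt{\tfrac{1-q}{1-q(a)}}\Big\},& b\le b_1,\\[2mm] \cos(p-b),& b_1\le b\le p,\\ 1,& b\ge p.\end{cases} \tag{10}
$$

**Proof**: The function $q(a)$ is increasing, stays below $r$, and solves $Q(a,r)=c^2Q(a,q(a))$. The Appendix shows that $q(a_1)=\cos2b_1$ and $\gamma(a_1)=\cos(p-b_1)$.

*Lower bounds.* If $c_M(r)\ge c$, then (4) gives $W(a)\ge c^2/Q(a,r)=1/Q(a,q(a))$. By Proposition 2, $c_U(q(a))\ge\gamma(a)$. Rescaling the smoother in (3) shows that each term under the maximum in (10) is a lower bound for $c_U(q)$.

For $b\ge b_1$, take the smoother obtained at $a_1$. It has $\omega\le b_1$ and makes an angle of at most $p-b_1$ with $m$. Rotate it towards $m$ by the angle $b-b_1$, stopping if $m$ is reached. By (2), this gives the other two lower bounds.

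*Upper bounds.* The ratio $\tau(a)=T(r)/T(q(a))$ increases from $\tau(a_1)=T(a_1)^2$ to a limit below one, while $T(a)$ decreases. So Proposition 3 applies to $(a,q(a),r)$ for each $a\in(a_1,1)$, and gives a design with $c_M(r)\ge c$.

As $a\downarrow a_1$, we have $\zeta\to0$ and $\lambda\to1-a_1>0$. As $a\uparrow1$, we have $\zeta\to\infty$ and $\lambda\to-\infty$. Let $a_0$ be the first zero of $\lambda$. Assertion 2 of Proposition 3 gives $\Phi(q(a))\le\gamma(a)$ for $a_1<a\le a_0$. Assertion 3 gives
$$
\Phi(q)\le\gamma(a_0)\sqrt{(1-q)/(1-q(a_0))}\qquad\text{for }q\ge q(a_0).
$$
These bounds cover all $b<b_1$, and each is a term of the maximum in (10). Hence the maximum is attained and equals $\Phi(q)$.

For $b\ge b_1$, let $a\downarrow a_1$. Then $\phi\to1$, so the lag-two autocorrelation $\rho_2=q(a)^2(1-\phi)+\phi$ of $v$ tends to one. Since
$$
\rho(m)=\frac{(1+a^2)q(a)-a(1+\rho_2)}{Q(a,q(a))},
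$$
we obtain $T(\rho(m))\to T(q(a_1))/T(a_1)^2=\tan^2p$. Thus $\omega(m)\to p$. By (2), any $u$ with $\omega(u)\le b$ makes an angle of at least $\omega(m)-b$ with $m$. This gives the remaining upper bounds. At $b=b_1$ the resulting value is $\gamma(a_1)$, so the first two lines of (10) agree. ∎

**Remark**: The lower bounds use only exponential smoothing of $m$, mixed with $m$ itself or with a long moving average. In the worst case, no other univariate filter does better.

**Corollary 1.** In the setting of Theorem 2, suppose that the common holding time $\pi/(2\beta)$ is at least three. Then
$$
1-\sin\alpha\ \le\ \Phi(r)\ \le\ 1-\sin\alpha+\frac{\sin\beta}{\sin\alpha}.
$$
Thus $c_U(r)\ge1-\sqrt{1-c_M(r)^2}$ in every design, and this bound is sharp for long holding times.

**Proof**: Put $\sigma=\sin\alpha$ and $\kappa=(1-a)/(2\sqrt a\sin\beta)$. Then
$$
Q(a,r)=4a\sin^2\beta\,(1+\kappa^2),\qquad 1-q(a)=(1-r)(1+\sigma^2\kappa^2)/c^2 .
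$$
Using $2(1-aq)=Q(a,q)+1-a^2$, the term under the maximum in (10) at $q=r$ becomes
$$
\sin\beta\sqrt{\frac{a(1+\kappa^2)}{1+\sigma^2\kappa^2}}+\frac{1+a}2\,\frac{c^2\kappa}{\sqrt{(1+\kappa^2)(1+\sigma^2\kappa^2)}} .
$$
The first summand is at most $\sin\beta/\sigma$. The second is at most $c^2/(1+\sigma)=1-\sigma$, by Cauchy–Schwarz. This proves the upper bound.

At $\kappa^2=1/\sigma$ the sum equals $1-\sigma(1+a)/2>1-\sigma$. At $a_1$ we have $\kappa^2=\cos p/(\sigma\sin\beta)$, so the choice $\kappa^2=1/\sigma$ is admissible when $\alpha+2\beta\le\pi/2$. Otherwise $1-\sigma<2\sin^2\beta\le\sin\beta<c_U(r)$, because $\beta\le\pi/6$. ∎

We next fix the process $m$ and restrict the information carried by the other series. Let $\eta=|\boldsymbol\xi(0)|/\psi(0)\in[0,1]$. This is the ratio of the one-step root mean squared forecast errors of $m$ with and without the other series, and $-2\log\eta$ is the causality measure of Geweke (1982). For a function $k:[0,1)\to[0,1]$ put
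$$
C_k(r)^2=\inf_{0\le a<1}Q(a,r)\Big\{W(a)-\frac{a^2\psi(a)^2k(a)^2}{1-a^2}\Big\}.
$$
For given $k$, this depends only on the spectrum of $m$.

**Theorem 3.** Let $k_1(a)=\dfrac{\eta+a}{1+\eta a}$ and $k_2(a)=\max\Big\{0,\dfrac{\eta-a}{1-\eta a}\Big\}$.

1. Every design satisfies $C_{k_1}(r)\le c_M(r)\le C_{k_2}(r)$. In particular, $c_M=c_U$ if $\eta=1$.
2. For every process $m$, every $\eta<1$ and every $r$, the two bounds are the minimum and the supremum of $c_M(r)$ over designs with these $m$ and $\eta$. One indicator suffices.
3. If $\eta<1$ and $\inf_{0\le a<1}\psi(a)>0$, then $c_M(r)>c_U(r)$ for every $r>\rho(m)$.

**Proof**: Since $e\in\mathcal H$, we can write $e=\boldsymbol\vartheta(B)\boldsymbol\epsilon$, and then $\boldsymbol\xi=\psi\boldsymbol\vartheta$. As $e$ is white noise, $|\boldsymbol\vartheta|=1$ almost everywhere on the unit circle. Hence $|\boldsymbol\vartheta|\le1$ in the disc, and $|\boldsymbol\vartheta(0)|=\eta$.

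By the Schwarz–Pick lemma, a scalar analytic function $g$ on the disc with $|g|\le1$ satisfies
$$
\frac{|g(0)|-a}{1-|g(0)|a}\le|g(a)|\le\frac{|g(0)|+a}{1+|g(0)|a}.
$$
Apply the left inequality to the component of $\boldsymbol\vartheta$ along $\boldsymbol\vartheta(0)$, and the right one to the component along $\boldsymbol\vartheta(a)$. This gives $k_2(a)\le|\boldsymbol\vartheta(a)|\le k_1(a)$. The first assertion now follows from (4) and (5).

For $|s|<1$ let $\theta_s(z)=(s-z)/(1-sz)$. Any finite product $\vartheta$ of such factors can be realized: the indicator $\epsilon=\vartheta(F)e$ is white noise, its present and past span $\mathcal H$, and $e=\vartheta(B)\epsilon$. The choice $\vartheta=\theta_{-\eta}$ attains the lower bound.

For the upper bound, put
$$
y^{(a)}=\sqrt{Q(a,r)/W(a)}\ (1-aB)^{-1}(1-aF)^{-1}m .
$$
Then
$$
\|(1-aB)y^{(a)}\|^2=Q(a,r),\qquad \langle y^{(a)},m\rangle=\sqrt{Q(a,r)W(a)}\ge C_{k_2}(r).
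$$
By (5), $y^{(a)}\in\mathcal H$ whenever $\vartheta(a)=0$. By continuity of $\rho(y^{(a)})$ in $a$, one of three cases occurs.

- *$\rho(y^{(\eta)})\ge r$.* Take $\vartheta=\theta_\eta$. For $a\le\eta$ we have $|\vartheta(a)|=k_2(a)$, so $Q(a,r)V_M(a)\ge C_{k_2}(r)^2$. The ratio $Q(a,\rho(y^{(\eta)}))/Q(a,r)$ is non-increasing in $a$, since $a/Q(a,r)$ increases. So for $a>\eta$, (1) gives $\|(1-aB)y^{(\eta)}\|^2\le Q(a,r)$. Hence $Q(a,r)V_M(a)\ge\langle y^{(\eta)},m\rangle^2\ge C_{k_2}(r)^2$ for these $a$ as well. By (4), the bound is attained.
- *$\rho(y^{(a)})=r$ for some $a\in(\eta,1)$.* Take $\vartheta=\theta_a\theta_{\eta/a}$, so that $\vartheta(0)=\eta$. Then $y^{(a)}$ has unit norm and attains the bound.
- *$\rho(y^{(a)})<r$ for all $a\in(\eta,1)$.* Take the same product and let $a\to1$. By (1), $\|y^{(a)}\|\le1$ and $\|\Delta y^{(a)}\|^2\le Q(a,r)/a\to2(1-r)$. After rescaling by a factor tending to one, $y^{(a)}$ is feasible in (3).

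For the last assertion, $|\boldsymbol\vartheta|\le k_1$ gives
$$
V_M(a)-V_U(a)\ge\frac{a^2\psi(a)^2(1-\eta^2)}{(1+\eta a)^2}.
$$
Also $Q(a,r)\ge1-r^2$. Thus $Q(a,r)V_M(a)-c_U(r)^2$ is bounded below by a positive constant outside any neighbourhood of $a=0$. The same holds near $a=0$, where $Q(a,r)V_U(a)\to1>c_U(r)^2$. ∎

**Remark**: In the design (7), $y_{t+1}$ is an invertible causal filter of $\theta_a(F)e_t$, so $\vartheta=\theta_a$ and $\eta=a$. For the extremal designs of Theorem 1 this means $1-\eta\sim\pi\cot\alpha/h_U$. The full three-halves gain is thus delivered by an indicator that is almost useless for one-step forecasting.

Such an indicator must, however, look far ahead. We say that the data *lead by at most $d$ periods* if $\mathcal H$ is orthogonal to $e_j$ for all $j>d$. An example is an indicator equal to $m_{t+d}$ plus independent noise.

**Proposition 4.** If the data lead by at most $d$ periods, then for all $c\in(0,1)$,
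$$
\sin\frac{\pi}{2h_U(c)}\le\sqrt{d+1}\ \sin\frac{\pi}{2h_M(c)} .
$$
The constant $\sqrt{d+1}$ is best possible.

**Proof**: Let $y\in\mathcal H$ solve (3) at $h_M(c)$, and put $f_j=\langle y,e_{-j}\rangle$, so that $f_j=0$ for $j<-d$. Bessel's inequality gives $\|\Delta y\|^2\ge\sum_{j\ge-d}(f_j-f_{j-1})^2$.

The projection $u=\sum_{j\ge0}f_je_{-j}$ satisfies $\|u\|\le1$ and $\langle u,m\rangle=c$. Since $f_0$ is a sum of $d+1$ increments, Cauchy–Schwarz yields
$$
\|\Delta u\|^2=f_0^2+\sum_{j\ge1}(f_j-f_{j-1})^2\le(d+1)\|\Delta y\|^2 .
$$
The inequality follows from (3).

For sharpness, let $m$ be white noise and take the indicator $m_{t+d}$. Then $V_U=1$ and $V_M=1+a^2+\dots+a^{2d}$. As $\beta\to0$, (4) gives $c_U(\cos2\beta)\sim2\sin\beta$ and $c_M(\cos2\beta)\sim2\sqrt{d+1}\sin\beta$. So the ratio of the two sines tends to $\sqrt{d+1}$ as $c\to0$. ∎

## 4 Applications

### 4.1 Ceilings for the Holding Time

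Table 1 evaluates (9). Every entry satisfies the conditions of Assertion 3 of Theorem 1 and is therefore attained. A user who has computed only the univariate SSA can read off the most that any search for indicators could deliver.

| Correlation $c$ | $h_U=12$ | $h_U=24$ | $h_U=60$ |
|---|---|---|---|
| 0.99 | 14.9 | 34.7 | 115.8 |
| 0.90 | 20.5 | 52.4 | 192.6 |
| 0.70 | 27.3 | 72.3 | 273.3 |

*Table 1: Largest possible multivariate HT, given the univariate HT at the same correlation.*

For $c=0.9$ and $h_U=12$, the extremal target is proportional to $v_t-0.667v_{t-1}$, where $v$ is an AR(2) process with coefficients $1.343$ and $-0.391$. The target itself has a HT of $4.8$. Univariate SSA raises this to $12$, and the indicator raises it to $20.5$ at the same correlation.

For monthly data, Proposition 4 adds that indicators leading by at most one quarter can at most roughly double a long holding time.

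### 4.2 Smoothing an Observed Series

The three-dimensional VAR example of Wildi (2026b) reports correlations $0.69$, $0.99$ and $0.48$ at holding times $8$, $6$ and $10$. The right side of (9) is increasing in $b$, so it can be inverted. Taking the rounded figures at face value, univariate SSA must reach the same correlations at holding times of at least $4.6$, $5.3$ and $4.5$. No knowledge of the VAR is needed for this conclusion.

## 5 Conclusion

Other series can make a predictor smoother without making its MSE version any more accurate, and we have found the exact limits of this effect. At fixed correlation, the multivariate holding time is at most of order $h_U^{3/2}$, with an explicit bound that an ARMA(2,1) target attains. Exponential smoothing of the MSE predictor, with simple admixtures, is worst-case optimal among univariate methods. For a given target, the strength of Granger causality confines the multivariate frontier between two sharp envelopes. Large gains require a long lead but only slight one-step predictability, so screening indicators by one-step MSE can discard those most valuable to M-SSA.

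## 6 Appendix

*Identities for Theorem 1.* Put $D=A(1-t^2)+2t$, which is positive because $At<1$. Then $q=(1-t^2)/(1+t^2)$ and
$$
a=\frac{A(1+t^2)}D,\qquad w=\frac{t(1-At)}{A+t},\qquad r^*-q=\frac{2At^2}{(1+t^2)D}.
$$
Consequently
$$
1-r^*=\frac{2t^3(2-At)}{(1+t^2)D},\qquad 1+r^*=\frac{2(A+2t)}{(1+t^2)D},
$$
which gives $T(r^*)$. It follows that $\tau=t(2-At)/(A+2t)$, and
$$
1-\tau=\frac{A(1+t^2)}{A+2t},\qquad \tau-w^2=\frac{At(1+t^2)\,\{2(A+t)(1-At)+t(1+A^2)\}}{(A+2t)(A+t)^2}.
$$
Both are positive, and substitution in (6) gives the stated $\zeta$. Finally, $1-a=2t(1-At)/D$ and $a(1-q)=2At^2/D$. Hence $\lambda=2t\{1-(1+\zeta)At\}/D$.

*Identities for Theorem 2.* For any $a$ and $b$,
$$
1-ae^{-2ib}=(1+a)e^{-ib}\big(T(a)\cos b+i\sin b\big).
$$
The squared modulus of this number is $Q(a,\cos2b)$, and the cosine of its argument is $\Gamma(a,\cos2b)$. Since $T(a_1)=\tan b_1/\tan p=\tan\beta/\tan b_1$, we obtain $\Gamma(a_1,\cos2b_1)=\cos(p-b_1)$ and
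$$
Q(a_1,\cos2b_1)=(1+a_1)^2\frac{\sin^2b_1}{\sin^2p},\qquad Q(a_1,r)=(1+a_1)^2\frac{\sin^2\beta}{\sin^2b_1}.
$$
The definition of $b_1$ gives $\sin^2b_1=\sin\beta\sin p/\cos\alpha$. So $Q(a_1,r)=c^2Q(a_1,\cos2b_1)$, that is, $q(a_1)=\cos2b_1$.

## References

Gârleanu, N. and Pedersen, L. H. (2013). Dynamic trading with predictable returns and transaction costs. *Journal of Finance* 68.

Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. *Journal of the American Statistical Association* 77.

Goel, G., Lin, Y., Sun, H. and Wierman, A. (2019). Beyond online balanced descent: an optimal algorithm for smoothed online optimization. *NeurIPS*; arXiv:1905.12776.

Hansen, L. P. and Sargent, T. J. (1980). Formulating and estimating dynamic linear rational expectations models. *Journal of Economic Dynamics and Control* 2.

Lippi, M. and Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *Journal of Econometrics* 63.

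West, K. D. (1988). Dividend innovations and stock price volatility. *Econometrica* 56, 37–61.

Whittle, P. (1963). *Prediction and Regulation by Linear Least-Square Methods*. English Universities Press.

Wildi, M. (2024). Business cycle analysis and zero-crossings of time series: a generalized forecast approach. *Journal of Business Cycle Research* 20.

Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.

Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.

Wildi, M. (2026c). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.
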